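# The Minimax Gap of MaxMin Alignment with Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxMin-RLHF (Chakraborty et al., 2024) aligns a language model with the worst-off of several hidden groups of annotators. We determine how well this can be done from preference data. Suppose there are at most $k$ groups, each of mass at least $\eta$, and $N$ annotators answer $m$ comparisons each. Put $L=\log(1/\eta)$ and $K=\min\{m,\log N,k\}$. For $\eta\le 1/(4k)$ and $N\gtrsim\eta^{-4}$, the minimax suboptimality of the learned policy is

$$
\min\Big\{1,\frac{L^2}{K^2}\Big\}\sqrt{\frac Km}\times\begin{cases}1,&m\le 2k-2,\\ (N\eta^2)^{-1/(4k-2)},&m\ge 2k-1,\end{cases}
$$

up to constants depending only on the feature dimension and the reward range. The lower bound covers every adaptive algorithm, and the upper bound assumes no separation between groups. When groups are numerous, extra annotators help only logarithmically, and the egalitarian policy can be learned almost quadratically more accurately than the group rewards. In that regime we also attain the optimal rate with a dimension-free constant, by reweighting annotators and running single-reward RLHF, without clustering.

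## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually fits one reward to pooled comparisons. Chakraborty et al. (2024) showed that this can fail a minority. Their remedy clusters annotators by expectation-maximization, learns a reward for each cluster, and maximizes the utility of the worst-off cluster. They support this pipeline with experiments but give no statistical guarantee for it.

Later guarantees for worst-group alignment typically take the group labels as given (Zhong et al., 2024; Ramesh et al., 2024; Brodkey et al., 2026). Work on hidden types gives identifiability conditions and upper bounds for related objectives (Park et al., 2024; Chidambaram et al., 2025; Ge et al., 2026). The MaxMin objective is especially delicate, because one small group can determine it and that group may closely resemble others. This leaves a basic question open:

*How close can any algorithm get to the egalitarian policy when the groups are hidden and each annotator gives only a few answers?*

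Clustering is only a means to that policy, which suggests a second question:

*Must we find the groups in order to protect them?*

We answer the first question up to constant factors, and the second in the negative.

**(1) An impossibility result for every algorithm.** Theorem 1 lower-bounds the gap of all learners, however many reward models they use and however they choose their queries. When $\log N\le\min\{m,k\}$, the bound holds for every feature map.

**(2) A matching upper bound.** Theorem 2 attains this bound with a questionnaire fixed in advance. The bounds match jointly in $m$, $N$, $k$ and $\eta$, with no logarithmic slack. To our knowledge, this is the first minimax rate for egalitarian alignment with hidden groups.

**(3) Optimal alignment with a single reward.** With many groups, Theorem 3 attains the same rate using single-reward RLHF on a reweighted population. The algorithm does not know $k$, and its gap bound does not depend on the feature dimension.

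Appendix B discusses earlier work and credits the classical tools we use.

## 2 Preliminaries

**Environment.** Prompts $\mathbf x\sim\mathcal P$ and responses $\mathbf y$ range over finite sets of any size. Rewards are linear in known features, $r_\phi(\mathbf y,\mathbf x)=\langle\phi,\psi(\mathbf y,\mathbf x)\rangle$. The law $\mathcal P$ and the reference policy $\pi_{\rm ref}$ are known. A query is a triple $\mathbf z=(\mathbf x,\mathbf y,\mathbf y')$, and we write

$$\Delta_\phi(\mathbf z)=r_\phi(\mathbf y,\mathbf x)-r_\phi(\mathbf y',\mathbf x),\qquad \|\phi\|=\max_{\mathbf z}|\Delta_\phi(\mathbf z)|.$$

We may assume that the feature differences span $\mathbb R^d$. Choose *basis queries* $\mathbf z_1,\dots,\mathbf z_d$ whose feature differences have the largest absolute determinant, and use coordinates in which $\phi_i=\Delta_\phi(\mathbf z_i)$. By Cramer's rule, all feature differences then lie in $[-1,1]^d$. Hence $\|\phi\|_\infty\le\|\phi\|\le\|\phi\|_1$.

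**Population and feedback.** Fix a known $B\ge1$. Let $\mathcal M(k,\eta)$ be the set of probability measures on $\{\|\phi\|\le B\}$ with at most $k$ atoms, each of mass at least $\eta$. The atoms are the groups.

The learner has $N$ annotators drawn independently from $\mu\in\mathcal M(k,\eta)$. It may ask each of them at most $m$ queries, adaptively and in any order. An annotator with parameter $\phi$ prefers $\mathbf y$ (a *win*) with probability $\sigma(\Delta_\phi(\mathbf z))$, where $\sigma$ is the logistic function. Answers are independent given $\phi$, including answers to repeated queries. The learner sees who gave each answer, but never sees a group label.

**Objective.** Comparisons do not determine the additive level of a reward, so a MaxMin objective needs a normalization. We measure each group's gain over the reference policy. Let

$$a(\pi)=\mathbb E_{\mathbf x\sim\mathcal P,\ \mathbf y\sim\pi,\ \mathbf y'\sim\pi_{\rm ref}}[\psi(\mathbf y,\mathbf x)-\psi(\mathbf y',\mathbf x)]\in[-1,1]^d.$$

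For $\beta\ge 0$, define

$$F_\mu(\pi)=\min_{\phi\in\operatorname{supp}\mu}\langle\phi,a(\pi)\rangle-\beta\,\mathbb E_{\mathbf x}\mathrm{KL}(\pi\,\|\,\pi_{\rm ref}),\qquad \mathrm{Gap}_\mu(\pi)=\max_{\pi'}F_\mu(\pi')-F_\mu(\pi).$$

**Definition 1 (Minimax gap).** Given the environment and $\beta$, let $\mathcal R$ be the infimum of all $\varepsilon$ for which some learner achieves $\mathrm{Gap}_\mu\le\varepsilon$ with probability at least $3/4$ for every $\mu\in\mathcal M(k,\eta)$.

Throughout, we assume

$$m\ge1,\qquad k\ge2,\qquad \eta\le\frac1{4k},\qquad N\ge\eta^{-4}.$$

With $L=\log(1/\eta)$ and $K=\min\{m,\log N,k\}$, put

$$
\Phi=\Phi(m,N,k,\eta)=\min\Big\{1,\frac{L^2}{K^2}\Big\}\sqrt{\frac Km}\times\begin{cases}1,&m\le 2k-2,\\ (N\eta^2)^{-1/(4k-2)},&m\ge 2k-1.\end{cases}
$$

## 3 An Impossibility Result for Every Alignment Algorithm

### 3.1 Hiding the Worst-Off Group

Answers to one repeated query reveal only moments of the win probability across the population. We first show how far a group can lie from the rest without changing those moments.

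**Lemma 1.** Let $2\le n\le k$. There are $b\in(0,1)$ and probability measures $\mu_0,\nu_0$, each with $n$ atoms of mass at least $\eta$, such that:

1. Their moments agree through degree $2n-2$.
2. The measure $\mu_0$ has an atom at $1$ and $\nu_0$ has an atom at $b$. All other atoms lie in $[-b,b]$, and $1-b\ge c\min\{1,L^2/n^2\}$ for an absolute $c>0$.
3. For $j\ge 2n-2$ and $|s|\le b$, we have $\big|\int(x-s)^j\,d(\mu_0-\nu_0)\big|\le2\eta\,4^j$.

**Proof Sketch.** We place $\nu_0$ on Chebyshev extrema, with weights chosen to extrapolate well to an outside point. Then $\mu_0$ is the quadrature rule for $\nu_0$ that uses this point. Appendix D has the proof.

### 3.2 The Alignment Gap That No Learner Avoids

Call a prompt *binary* if it has two responses, a uniform reference policy, and its own free reward difference.

**Theorem 1 (Impossibility).** There is an absolute constant $c>0$ such that the following hold.

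**(a)** With one binary prompt and $\beta=0$, we have $\mathcal R\ge c\,\Phi(m,N,k,\eta)$.

**(b)** With two equally likely binary prompts, $k\ge3$, and any $\beta\in[0,1]$, we have $\mathcal R\ge c\,\Phi(m,N,k-1,\eta)$.

**(c)** In any environment, let $a_+=\max_{\|\phi\|=1,\,\pi}\langle\phi,a(\pi)\rangle$. If $\beta=0$ and $\log N\le k$, then

$$\mathcal R\ge c\,a_+\frac{L^2}{\log^2N}\min\Big\{1,\sqrt{\frac{\log N}{m}}\Big\}.$$

**Proof Sketch.** We shrink the two measures of Lemma 1 until the data cannot distinguish them. We then position them so that their worst-off groups call for different policies. Part (c) replaces moments of the win probability by a Taylor expansion of an arbitrary adaptive interview. Appendix E has the proof.

**Remark.** The impossibility result of Chakraborty et al. compares the pooled-reward policy with one group's own optimum. Here the benchmark is a single policy that would be attainable with full information, so the entire gap is statistical. When $\log N\le\min\{m,k\}$, part (c) has order $a_+\Phi$. In that range, a richer supply of queries cannot improve the rate.

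## 4 Attaining the Limit

### 4.1 Locating the Worst-Off Group from Moments

The following converse to Lemma 1 shows that the extreme atom of a measure is unusually stable under errors in the moments.

**Lemma 2.** Let $\mu,\nu$ be probability measures on $[0,1]$. Suppose that $\mu(\{1\})\ge\eta$ and that $\nu$ is supported on $[0,e^{-g}]$ for some $g\ge0$. Put $\delta_J=\max_{j\le J}|\int v^j\,d(\mu-\nu)|$.

**(a)** If $n\ge1$ and $36^n\delta_{2n}\le\eta/2$, then $g\le L^2/(4n^2)$.

**(b)** If $\mu$ has at most $k$ atoms and $s:=(\delta_{2k-1}/\eta)^{1/(2k-1)}\le10^{-3}$, then $g\le C\min\{1,L^2/k^2\}\,s$ for an absolute $C$.

**Proof Sketch.** Part (a) integrates a squared Chebyshev polynomial. Part (b) uses a hybrid polynomial, which vanishes on distant atoms and suppresses nearby atoms together with a Chebyshev factor. Appendix F has the proof.

We apply this lemma to an exponential of the group utility. To estimate its moments we use *probes*. A probe repeats a query $\mathbf z$ until the answer changes. If the initial run has length $R$, the probe returns $H_R=\sum_{j\le R}1/j$ for a run of wins and $-H_R$ for a run of losses. Its mean is exactly $\Delta_\phi(\mathbf z)$ (Lemma 4).

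### 4.2 A Minimax-Optimal Mixture Fit

Call the parameters *saturated* if $m\ge2k-1$ and $\log N\ge C_1k$. Set $n=k$ in that case, and $n=\lceil c_2\min\{m,\log N\}\rceil$ otherwise. Set $\tau=c_1m$. The constants $c_1,c_2,C_1$ are fixed in Appendix G.

**Algorithm 1: Minimum-distance MaxMin**

1. Ask half of the annotators every basis query $\lfloor m/d\rfloor$ times.
2. In the saturated case, ask each remaining annotator $2k-1$ independent uniform basis queries. Let $\hat P$ be the empirical law of their query–answer sequences, and $P_\nu$ the true law under a population $\nu$.
3. For each annotator in step 1, draw $J\sim\mathrm{Poisson}(\tau)$. Simulate $J$ probes of independent uniform basis queries from the stored answers, using no answer twice. Record a probe of $\mathbf z_i$ with value $Z$ as the vector $\mathbf Z=d\,Z\,\mathbf e_i$, and put
$$S_t=\prod_{l=1}^J\big(1+\langle t,\mathbf Z_l\rangle/\tau\big).$$
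Let $\bar S_t=S_t$ if the probes need at most $m/d$ answers in total, and $\bar S_t=0$ otherwise. Let $\hat S_t$ be the average of $\bar S_t$ over these annotators.
4. With $h_\nu(t)=\max_{\phi\in\operatorname{supp}\nu}\langle t,\phi\rangle$, choose $\hat\mu\in\mathcal M(k,\eta)$ to minimize
$$D(\nu)=\sup_{\|t\|_\infty\le2\sqrt{mn}}e^{-h_\nu(t)}\big|\hat S_t-\mathbb E_\nu\bar S_t\big|+\mathbb 1\{\text{saturated}\}\,\|\hat P-P_\nu\|_1.$$
5. Output a maximizer of $F_{\hat\mu}$.

**Theorem 2 (Matching upper bound).** There is $C=C(d,B)$ such that, if $N\ge C\eta^{-4}$, the following holds in every environment, for every $\beta\ge0$ and every $\mu\in\mathcal M(k,\eta)$. With probability at least $3/4$, Algorithm 1 outputs a policy with

$$\mathrm{Gap}_\mu\le C\,\Phi(m,N,k,\eta).$$

**Proof Sketch.** The fit makes the Laplace transforms of $\mu$ and $\hat\mu$ close. Along the direction $a(\pi)$, this controls the moments of $\exp(-\sqrt{m/n}\,\langle\phi,a(\pi)\rangle)$. Lemma 2 then controls the worst-off utility for all policies at once. Appendix G has the proof.

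**Remark.** By Theorems 1(a) and 2, the supremum of $\mathcal R$ over $\beta\in[0,1]$ and over environments of dimension at most $d$ is $\Theta_{d,B}(\Phi)$.

### 4.3 One Reweighted Reward, without Clustering

Algorithm 1 solves a nonconvex fitting problem, and its constant depends on $d$. When groups are numerous, interaction removes both drawbacks.

For $g\in\mathbb R^d$, let $\pi_g\propto\pi_{\rm ref}\,e^{r_g/\beta}$ be the single-reward RLHF policy. For small constants $c_3,c_4$ depending only on $B$, put

$$K_0=\min\{m,\log N,1/\eta\},\quad n=\lceil c_4K_0\rceil,\quad\lambda=\sqrt{m/n},\quad\tau=c_3m,\quad\varepsilon=\frac{L^2}{\lambda n^2}.$$

Let $T_n$ be the Chebyshev polynomial of degree $n$. For $b>0$, define the weight

$$w_b(v)=\frac vb\,T_n\Big(\frac{2v}b-1\Big)^2=\sum_{j=1}^{2n+1}w_{b,j}\,v^j.$$

**Algorithm 2: Reweighted single-reward RLHF**

*Subroutine* $\mathrm{Reweight}(\pi)$:

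1. For each $1\le j\le2n+1$ and $0\le i\le d$, take a fresh batch of annotators.
2. For each annotator, draw $J\sim\mathrm{Poisson}(\tau)$ and obtain probes $Z_1,\dots,Z_J$ of independent queries with $\mathbf x\sim\mathcal P$, $\mathbf y\sim\pi$, $\mathbf y'\sim\pi_{\rm ref}$. Let $Z'$ be a further probe of $\mathbf z_i$, or $Z'=1$ if $i=0$.
3. Record $Z'\prod_l(1-j\lambda Z_l/\tau)$. If more than $m$ answers would be needed, stop and record $0$. Let $\hat M_{j,i}$ be the batch average.
4. Solve $\sum_jw_{b,j}\hat M_{j,0}=2n^2$ for $b>0$. Return the vector $\hat g$ with $\hat g_i=\sum_jw_{b,j}\hat M_{j,i}/(2n^2)$.

*Main loop:*

1. If $\varepsilon>B$, output $\pi_{\rm ref}$. Otherwise set $g=\mathrm{Reweight}(\pi_{\rm ref})$.
2. Compute $\hat g=\mathrm{Reweight}(\pi_g)$. If $\langle g-\hat g,a(\pi_g)\rangle\le\varepsilon$, output $\pi_g$.
3. Otherwise set $g\leftarrow g+\frac{\beta\varepsilon}{4B^2}(\hat g-g)$ and return to step 2.

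The annotators are split equally among the batches for $\lceil16B^3/(\beta\varepsilon^2)\rceil+2$ subroutine calls. If these run out, or the equation for $b$ has no solution, the output is $\pi_{\rm ref}$.

**Theorem 3 (Dimension-free gap).** There is $C=C(B)$ such that the following holds. Let $\beta\in(0,1]$, $m\ge C\log(d/\eta)$ and $N\ge(Cdm/(\beta\eta))^C$. For every $\mu\in\mathcal M(k,\eta)$, with probability at least $3/4$, Algorithm 2 outputs a policy with

$$\mathrm{Gap}_\mu\le\frac{C\log^2(1/\eta)}{\sqrt m\,\min\{m,\log N,1/\eta\}^{3/2}}.$$

It solves at most $Cm^4/\beta$ single-reward RLHF problems.

**Proof Sketch.** The weight $w_b$ concentrates on groups whose utility is within $O(\varepsilon)$ of the minimum. Their weighted mean reward is therefore an approximate Frank–Wolfe direction for the dual of the MaxMin problem. Appendix H has the proof.

**Remark.** By Theorem 1(b), this rate is optimal for each $\beta\in(0,1]$ when $\min\{m,\log N\}\le k-1$. The minimax theorem already implies that some average of the group rewards induces the MaxMin policy. Theorem 3 learns such an average at the optimal rate without estimating any individual group's reward.

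## 5 Consequences for Data Collection

**Comparisons per annotator.** Inverting $\Phi$ gives the order of the smallest $m$ that guarantees a small gap $\varepsilon$ in the worst case.

| Number of annotators | Necessary and sufficient $m$ |
|---|---|
| Polynomial in $1/\eta$, with $\log N\le k$ | $L/\varepsilon^2$ |
| General $N$ with $\log N\le k$ | $\max\{L/\sqrt\varepsilon,\ L^4/(\varepsilon^2\log^3N)\}$ |
| Unlimited | $\min\{k,\ L/\sqrt\varepsilon\}$ |

For $m\le2k-2$, no number of annotators brings the gap below order $\min\{1,L^2/m^2\}$. At $m=2k-1$ the gap tends to zero, at rate $N^{-1/(4k-2)}$.

**Protecting the groups is easier than finding them.** Let $m\le2k-3$ and $n=\lceil(m+1)/2\rceil$. The Gauss rule on the zeros of $T_n$ and the Lobatto rule on its extrema both integrate the arcsine law exactly through degree $2n-1\ge m$. Each has at most $k$ atoms, all of mass at least $1/(2n)\ge\eta$. One has an atom at $0$, and every atom of the other is at distance at least $\sin(\pi/2n)\ge1/n$ from $0$.

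Map each node $x$ to the win probability $1/2+x/10$ on a binary prompt. The two populations then generate identically distributed data. Recovering the set of group rewards therefore has worst-case Hausdorff error $\Omega(1/m)$, even with unlimited annotators. With the same data, the policy gap is $O(L^2/m^2)$.

## 6 Conclusions

We determined the minimax gap of egalitarian alignment with hidden groups. When groups are numerous, the limiting resource is the number of comparisons per annotator, and one suitably reweighted reward uses that resource optimally.

The results have limits. They assume Bradley–Terry answers that remain independent when a query is repeated. For a fixed $\beta>0$, our lower bound has $k-1$ in place of $k$, so the exact threshold and polynomial exponent remain open there. In environments with many distinct queries, the rate may be better than $\Phi$ once $\log N$ exceeds $\min\{m,k\}$. We have not optimized constants or run experiments.

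## Impact Statement

A large preference dataset need not be able to protect a minority if each annotator contributes little. Our bounds can inform how such datasets are collected. They do not decide whether the egalitarian objective, or our normalization of utilities, suits a given application.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $N$, $m$ | Annotators, and comparisons per annotator |
| $k$, $\eta$ | Upper bound on the number of groups, and lower bound on their mass |
| $L$, $K$ | $\log(1/\eta)$ and $\min\{m,\log N,k\}$ |
| $T_n$ | Chebyshev polynomial, $T_n(\cos t)=\cos nt$ |
| $\lVert P\rVert_{\rm c}$ | Sum of the absolute values of the coefficients of a polynomial $P$ |

Unnumbered constants $c,C>0$ may change from line to line. They are absolute in Appendices D–F, depend on $(d,B)$ in Appendix G, and depend only on $B$ in Lemma 4 and Appendix H. Our standing assumptions give $\eta\le1/8$ and $L>2$.

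## Appendix B: Related Work and Sources of Ideas

**Alignment with heterogeneous preferences.** Siththaranjan et al. (2024) and Gölz et al. (2025) study what pooled comparisons lose; Halpern et al. (2026) survey the area. Zhong et al. (2024) treat egalitarian welfare with known parties, and Brodkey et al. (2026) give groupwise guarantees with observed membership. Park et al. (2024) and Chidambaram et al. (2025) learn latent types and also study aggregation. Reweighting to protect unlabeled groups appears in Hashimoto et al. (2018).

Ge et al. (2026) are closest in spirit. For continuous type distributions and rich queries, they show that two comparisons per voter identify the population, and they optimize welfare functions approximated through moments. Theorem 1(c) shows that rich queries do not make the MaxMin policy cheap to learn. If $m\le\log N\le k$ and $a_+$ is constant, gap $\varepsilon$ requires $N\ge\exp(cL/\sqrt\varepsilon)$.

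**Mixture estimation.** The threshold $2k-1$ for identifying binomial mixtures is classical (Teicher, 1963). The exponent $1/(4k-2)$ is known for Wasserstein estimation of finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). For general populations of coins, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/m$ and $1/\sqrt{m\log N}$. Lee and Kennedy (2026) treat smooth mixing densities. Brunel et al. (2021) estimate convex supports under additive Gaussian noise.

These results do not give our rate. In particular, a Wasserstein error $\delta$ controls the extreme atom only to within $\delta/\eta$.

**Tools.** The mechanism of Lemma 2(a) is that of the Lanczos method (Kuczyński and Woźniakowski, 1992). Moment matching, $\chi^2$ expansions, and test polynomials that vanish on atoms follow Wu and Yang (2019, 2020). Lemma 1 uses the extrapolation design of Hoel and Levine (1964). Squared polynomial weights appear in Lasserre (2011).

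Probes are a form of inverse binomial sampling (DeGroot, 1959), and the product $S_t$ is the Poisson estimator (Beskos et al., 2006). Lemma 5 is in the spirit of Kergin (1980). The basis queries form a barycentric spanner (Awerbuch and Kleinberg, 2008). The outer loop of Algorithm 2 uses the standard Frank–Wolfe analysis (Jaggi, 2013).

## Appendix C: Preliminary Results

**Lemma 3.** For $x>0$, the polynomial $v\mapsto T_n(2xv-1)$ has coefficient norm $T_n(2x+1)$. For $x\ge1$,

$$T_n(2x+1)\le6^n\,T_n(2x-1),\qquad T_n(2x-1)\ge\tfrac12e^{2n\sqrt{\log x}}.$$

*Proof.* All roots in $v$ are positive, so the coefficients alternate in sign. The norm is therefore the absolute value at $v=-1$.

For $x\ge1$, write $\sqrt x=\cosh\zeta$ with $\zeta\ge0$. Then $T_n(2x-1)=\cosh(2n\zeta)\ge x^n$, while $T_n(2x+1)\le(4x+2)^n\le(6x)^n$. Finally, $\cosh\zeta\le e^{\zeta^2/2}$ gives $\zeta\ge\sqrt{\log x}$. ∎

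**Lemma 4.** Let $\|\phi\|\le B$. A probe $Z$ of $\mathbf z$ satisfies $\mathbb EZ=\Delta_\phi(\mathbf z)$ and $\mathbb EZ^2\le C$. Its cost $R+1$ satisfies $\mathbb Ee^{c(R+1)}\le C$.

Moreover, let $X_1,X_2,\dots$ be i.i.d. square-integrable complex variables, and let $J\sim\mathrm{Poisson}(\tau)$ be independent of them. Then $S=\prod_{l\le J}(1+X_l/\tau)$ satisfies

$$\mathbb ES=e^{\mathbb EX_1},\qquad\mathbb E|S|^2=\big|e^{\mathbb EX_1}\big|^2\,e^{\mathbb E|X_1|^2/\tau}.$$

*Proof.* Let $p=\sigma(\Delta_\phi(\mathbf z))$. The term $1/j$ enters $Z$ with a plus sign when the first $j$ answers are wins, and with a minus sign when they are losses. Hence

$$\mathbb EZ=\sum_{j\ge1}\frac{p^j-(1-p)^j}{j}=\log\frac p{1-p}.$$

The two moment bounds follow from $\Pr(R\ge j)\le2\sigma(B)^j$. The identities for $S$ follow from $\mathbb Ey^J=e^{\tau(y-1)}$. ∎

**Lemma 5.** Let $I\subset[0,1]$ be a closed interval and let $\Omega\subset\mathbb C$ be its closed $\varrho$-neighborhood. Let $f$ be analytic near $\Omega^d$, with $|f|\le M$ on $\Omega^d$. For any $J+1$ points of $I^d$, some polynomial $P$ of total degree at most $J$ agrees with $f$ at these points and has $\|P\|_{\rm c}\le M(1+4d/\varrho)^J$.

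*Proof.* We use induction on $J$. The case $J=0$ is clear. Let $p'$ be one of the points. Telescoping gives $f(p)=f(p')+\sum_i(p_i-p_i')f_i(p)$, where

$$f_i(p)=\frac{f(p_1,\dots,p_i,p'_{i+1},\dots,p'_d)-f(p_1,\dots,p_{i-1},p'_i,\dots,p'_d)}{p_i-p_i'}.$$

Each $f_i$ is analytic. The maximum principle in $p_i$ gives $|f_i|\le2M/\varrho$ on $\Omega^d$. Replace each $f_i$ by its interpolant at the other $J$ points. The resulting polynomial interpolates $f$ at all the points, and its norm is at most

$$M+2d\cdot\frac{2M}{\varrho}\Big(1+\frac{4d}\varrho\Big)^{J-1}\le M\Big(1+\frac{4d}\varrho\Big)^{J}.\qquad∎$$

## Appendix D: Proof of Lemma 1

**Construction.** Put $r=n-1$ and $x_i=\cos(i\pi/r)$ for $0\le i\le r$. Let $\ell_i$ be the Lagrange basis at these nodes. Define $y>1$ by $T_r(y)^2=1/(2\eta)$. The sign of $\ell_i(y)$ is $(-1)^i=T_r(x_i)$, so $\sum_i|\ell_i(y)|=T_r(y)$.

Let $\omega_0=\omega_r=1/(2r)$, and let $\omega_i=1/r$ for the other indices. Define the probability measure

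$$\nu=\sum_iw_i\delta_{x_i},\qquad w_i=\frac{\omega_i}2+\frac{|\ell_i(y)|}{2T_r(y)}\ge\frac1{4r}\ge\eta.$$

The polynomial $Q(x)=\sum_i\ell_i(y)\ell_i(x)/w_i$ satisfies $\int Qf\,d\nu=f(y)$ whenever $\deg f\le r$. Its values at the $x_i$ alternate in sign, so it has $r$ distinct roots $y_1,\dots,y_r$ in $(-1,1)$. Put $y_0=y$, let $g_j$ be the Lagrange basis at $y_0,\dots,y_r$, and set

$$\mu=\sum_j\Big(\int g_j\,d\nu\Big)\delta_{y_j}.$$

**Moments.** A polynomial of degree at most $2r$ differs from its interpolant at the $y_j$ by $Q(x)(x-y)s(x)$, where $\deg s\le r-1$. By the reproducing property of $Q$, this difference has $\nu$-integral zero. So $\mu$ and $\nu$ agree through degree $2r$. In particular, $\mu(\{y_j\})=\int g_j^2\,d\nu$.

**Masses.** For $g=\sum_{l\le r}c_lT_l$, discrete cosine orthogonality and Cauchy–Schwarz give

$$\sum_i\omega_ig(x_i)^2=c_0^2+\frac12\sum_{0<l<r}c_l^2+c_r^2\ge\frac{(\sum_l|c_l|)^2}{2r}\ge\frac{\max_{[-1,1]}g^2}{2r}.$$

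Since $g_j(y_j)=1$, we get $\mu(\{y_j\})\ge1/(4r)\ge\eta$ for $j\ge1$. For the outside node,

$$1=g_0(y)^2\le T_r(y)\sum_i|\ell_i(y)|\,g_0(x_i)^2\le2T_r(y)^2\int g_0^2\,d\nu,$$

so $\mu(\{y\})\ge\eta$. Also $\mu(\{y\})T_r(y)^2\le\int T_r^2\,d\mu=\int T_r^2\,d\nu=1$, so $\mu(\{y\})\le2\eta$.

**Rescaling.** Multiply all nodes by $b=1/y$ to obtain $\mu_0,\nu_0$. Claim 1 is preserved. Write $y=\cosh\zeta$ with $\zeta>0$. Then $e^{r\zeta}\ge T_r(y)=(2\eta)^{-1/2}$, so $\zeta\ge L/(3n)$. Since $1-b\ge c\min\{1,\zeta^2\}$, claim 2 follows.

Finally, $T_r(y)\le2^{r-1}y^r$ gives $(b/2)^{2r}\le\eta/2$. For $j\ge2r$, the integral in claim 3 is therefore at most

$$2\eta\,2^j+2(2b)^j\le2\eta\,2^j+\eta\,4^j\le2\eta\,4^j.\qquad∎$$

## Appendix E: Proof of Theorem 1

We use the following two-point principle. Suppose that under two populations, the outputs of every learner are within total variation $1/4$, and no policy has gap below $\varepsilon'$ for both. Then $\mathcal R\ge\varepsilon'$, since success with probability $3/4$ under both would force total variation at least $1/2$.

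For a law on $\theta\in\mathbb R$, its *table* consists of $N$ independent rows. Each row draws $\theta$ and then records $m$ independent Bernoulli$(\sigma(\theta))$ variables.

**Lemma 6.** Let $\alpha\in\{0,\frac12\}$. There are $\varepsilon\in[c\Phi,\frac1{10}]$ and laws $\mu_-,\mu_+$ on $[-1,1]$ with the following properties. Each has at most $k$ atoms, all of mass at least $\eta$. The smallest atom of $\mu_\pm$ is $\alpha\pm\varepsilon$. Their tables are within total variation $1/4$.

*Proof.* Fix $2\le n\le k$ and $0<w\le1/100$. Push the measures $\mu_0,\nu_0$ of Lemma 1 forward by $\theta=\sigma^{-1}(p_0-wx)$ to obtain $\mu_-,\mu_+$, respectively. By continuity, choose $p_0$ so that their smallest atoms average to $\alpha$.

All win probabilities then lie in $[0.49,0.65]$, where the derivative of $\sigma^{-1}$ lies in $[4,4.4]$. Thus

$$2w(1-b)\le\varepsilon\le2.2\,w.$$

Let $P_\theta$ be the law of a row given $\theta$, and let $P_\pm$ be the two mixtures. Let $\bar\theta$ be the mean of $\mu_+$. Then $\bar p=\sigma(\bar\theta)=p_0-ws$ for some $|s|\le b$. The second derivative of $\log P_\theta$ in $\theta$ is at least $-m/4$, so Jensen's inequality gives

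$$P_+\ge P_{\bar\theta}\,e^{-m\operatorname{Var}_{\mu_+}(\theta)/8}\ge P_{\bar\theta}\,e^{-3mw^2}.$$

For a row $\xi\in\{0,1\}^m$ and $p=\sigma(\theta)$,

$$\frac{P_\theta(\xi)}{P_{\bar\theta}(\xi)}=\prod_{l=1}^m\Big(1+\frac{(p-\bar p)(\xi_l-\bar p)}{\bar p(1-\bar p)}\Big).$$

Expand this product and use orthogonality under $P_{\bar\theta}$. With $J=2n-1$, claims 1 and 3 of Lemma 1 give

$$\chi^2(P_-\|P_+)\le e^{3mw^2}\sum_{j=1}^m\binom mj\frac{\big(\int(p-\bar p)^jd(\mu_--\mu_+)\big)^2}{(\bar p(1-\bar p))^j}\le4\eta^2e^{3mw^2}\sum_{j=J}^m\Big(\frac{80\,e\,mw^2}{J}\Big)^j.\tag{1}$$

It remains to choose $n$ and $w$. Let $n_0=\min\{k,\lceil\log N\rceil\}$.

*Case $m\le2n_0-2$.* Take $n=\lceil m/2\rceil+1\le n_0$ and $w=1/100$. The last sum in (1) is empty, so the tables have the same law. Here $K\asymp m\asymp n$, and claim 2 of Lemma 1 gives $\varepsilon\ge c\Phi$.

*Case $m\ge2n_0-1$.* Take $n=n_0\asymp K$ and

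$$\rho=(N\eta^2)^{-1/(2J)}\le1,\qquad w=\frac{\rho}{100}\sqrt{J/m}.$$

Then (1) is at most $5\eta^2(0.022)^J\rho^{2J}\le1/(100N)$. Pinsker's inequality bounds the total variation of the tables by $1/4$. If $n=k$, then $\rho$ is the last factor of $\Phi$. Otherwise $J\ge\log N$ and $\rho\ge e^{-1/2}$. Either way $\varepsilon\ge c\Phi$. ∎

**Part (a).** Use Lemma 6 with $\alpha=0$, where $\theta$ is the reward difference. Any adaptive learner can be simulated from the table.

A policy that chooses the first response with probability $(1+a)/2$ gives utility $\theta a/2$. Under $\mu_+$, its value is at most $\varepsilon a/2$ and the optimum is $\varepsilon/2$. Under $\mu_-$, its value is at most $-\varepsilon a/2$ and the optimum is at least $0$. So the gap is at least $\varepsilon/4$ under $\mu_+$ when $a\le1/2$, and under $\mu_-$ when $a\ge1/2$.

**Part (b).** Use Lemma 6 with $\alpha=1/2$, with $k-1$ groups, and with minimum mass $\eta'=\eta/(1-\eta)\le1/(4(k-1))$. Replacing $\eta$ by $\eta'$ changes $\Phi$ by a bounded factor.

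Let $\phi=(\frac12,-\frac12)$ with probability $\eta$. Otherwise let $\phi=(\theta,\frac12)$ with $\theta\sim\mu_\pm$. Both populations belong to $\mathcal M(k,\eta)$. All answers can be simulated from the table by one procedure that does not depend on the sign.

Describe a policy by $(a_1,a_2)\in[-1,1]^2$ as in part (a). Its utility for group $\phi$ is $(\phi_1a_1+\phi_2a_2)/4$. For $a_1\ge0$,

$$F_\pm(a_1,a_2)=\frac{(1\pm\varepsilon)a_1-|a_2\pm\varepsilon a_1|}{8}-\frac\beta2\big(\mathrm{kl}(a_1)+\mathrm{kl}(a_2)\big),$$

where $\mathrm{kl}(a)\in[0,a^2]$ is the divergence from uniform on one prompt. For $a_1<0$, the right side is still an upper bound.

If $a_1\ge1/64$, one of the two signs has $|a_2\pm\varepsilon a_1|\ge\varepsilon a_1$. For that sign, moving $a_2$ to $\mp\varepsilon a_1$ gains at least

$$\frac{\varepsilon a_1}8-\frac{\varepsilon^2a_1^2}2\ge\frac{\varepsilon}{1024}.$$

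If $a_1<1/64$, then $F_+\le1.1/512$, whereas $F_+(\frac18,-\frac\varepsilon8)\ge0.007$. Again the gap exceeds $\varepsilon/1024$.

**Part (c).** Let $\phi_0$ attain $a_+$. Put $n=\lceil\log N\rceil\le k$, $\varrho=\min\{1,\sqrt{n/m}\}$ and $w=\varrho/20$. Use the two populations $\phi=\theta\phi_0$, where $\theta=w(\frac{1+b}2-x)$ and $x\sim\mu_0$ or $x\sim\nu_0$.

Then $|\theta|\le2w$, and the smallest values of $\theta$ are $\mp\varepsilon$ with $\varepsilon=w(1-b)/2$. The argument of part (a), applied to $\langle\phi_0,a(\pi)\rangle$, shows that every policy has gap at least $\varepsilon a_+/2$ for one of them.

Change the annotators from one population to the other, one at a time. Condition on the learner's randomness and on all potential answers of the other annotators. The interview with the changed annotator is then a decision tree of depth at most $m$. Each leaf has probability $\ell(\theta)$, a product of factors $\sigma(\pm\theta\Delta_{\phi_0}(\mathbf z))$.

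For complex $|\zeta|\le1$,

$$|\sigma(\zeta)|+|\sigma(-\zeta)|\le\sqrt{1+|\tanh(\zeta/2)|^2}\le e^{|\zeta|^2/2}.$$

Induction on the tree gives $\sum_{\text{leaves}}|\ell(\theta)|\le e^{m\varrho^2/2}\le e^{n/2}$ on $|\theta|=\varrho$. By Cauchy's formula, the $j$th Taylor coefficients of the leaves have absolute sum at most $e^{n/2}\varrho^{-j}$.

The moments of $\theta$ agree through degree $2n-2$. One change therefore costs total variation at most

$$e^{n/2}\sum_{j\ge2n-1}(2w/\varrho)^j=e^{n/2}\sum_{j\ge2n-1}10^{-j}\le\frac{e^{-n}}4\le\frac1{4N}.$$

Summing over the $N$ changes and using claim 2 of Lemma 1 completes the proof. ∎

## Appendix F: Proof of Lemma 2

**Part (a).** Let $P(v)=T_n(2e^gv-1)^2$. This polynomial is nonnegative, and it is at most $1$ on the support of $\nu$. Lemma 3 gives $\|P\|_{\rm c}\le36^nP(1)$. Hence

$$\eta P(1)-1\le\int P\,d(\mu-\nu)\le36^n\delta_{2n}P(1)\le\frac{\eta P(1)}2.$$

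So $\frac14e^{4n\sqrt g}\le P(1)\le2/\eta$, which gives $4n\sqrt g\le\log(8/\eta)\le2L$.

**Part (b).** Assume $g>0$, and put

$$\Lambda=2L,\qquad\kappa=\min\{1,\Lambda^2/k^2\},\qquad\gamma=\min\{1-e^{-g},\kappa\},\qquad r=k-1.$$

In the variable $x=1-\gamma-v$, the measure $\nu$ is supported on $x\ge0$, and $\mu$ has mass at least $\eta$ at $-\gamma$. List the positive atoms of $\mu$, padded with copies of $1$, as $x_1\le\dots\le x_r\le1$.

*The test polynomial.* Let $j$ be the largest index with $j\ge\Lambda$ and $x_j\le\gamma j^2/\Lambda^2$, and let $j=0$ if there is none. Put $h=\gamma j^2/\Lambda^2\le1$. Let $U(x)=2(h/4)^jT_j(2x/h-1)$ if $j>0$, and $U=1$ otherwise. Thus $U$ is monic of degree $j$. Define

$$q(x)=U(x)\prod_{i>j}(x-x_i),\qquad P=-x\,q(x)^2.$$

*Its integrals.* Clearly $\int P\,d\nu\le0$. Under $\mu$, the atoms with $x\le0$ contribute at least $\eta\gamma\,q(-\gamma)^2$, and the atoms $x_i$ with $i>j$ contribute nothing.

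For $i\le j<l$ we have $|x_i-x_l|\le x_l+\gamma$. Therefore, for $1\le i\le j$,

$$|q(x_i)|\le\frac{|q(-\gamma)|}{T_j(1+2\Lambda^2/j^2)}=\frac{|q(-\gamma)|}{\cosh(2j\operatorname{arsinh}(\Lambda/j))}\le e^{-\Lambda}|q(-\gamma)|=\eta^2|q(-\gamma)|.$$

Here we used $j\ge\Lambda>4$ and $\operatorname{arsinh}u\ge0.88u$ on $[0,1]$. These atoms contribute at least $-h\eta^4q(-\gamma)^2$ in total. Since $h\le\gamma k^2\le\gamma\eta^{-2}$,

$$\int P\,d(\mu-\nu)\ge\tfrac12\eta\gamma\,q(-\gamma)^2.\tag{2}$$

*Its size at the extreme atom.* For $i>j$, maximality of $j$ gives $x_i+\gamma\ge\gamma\max\{1,i^2/\Lambda^2\}$. If $j>0$, then $|U(-\gamma)|\ge(h/4)^j$, and $h\ge\gamma\max\{1,i^2/\Lambda^2\}$ for $i\le j$. Using $r!\ge(r/e)^r$ and $r\ge k/2$, we obtain

$$|q(-\gamma)|\ge\Big(\frac\gamma4\Big)^r\prod_{i=1}^r\max\Big\{1,\frac{i^2}{\Lambda^2}\Big\}\ge\Big(\frac{\gamma}{120\kappa}\Big)^r.\tag{3}$$

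*Conclusion.* As a polynomial in $v$, $P$ is monic of degree $2k-1$ with all roots in $[-1,1]$. So $\|P\|_{\rm c}\le2^{2k-1}$, and (2) and (3) give

$$60\,\kappa\,\eta\Big(\frac\gamma{120\kappa}\Big)^{2k-1}\le2^{2k-1}\delta_{2k-1}.$$

Since $\kappa\ge k^{-2}\ge2^{-(2k-1)}$, it follows that $\gamma\le480\kappa s<\kappa/2$. Thus $\gamma=1-e^{-g}<1/2$, and $g\le2\gamma\le960\kappa s$. ∎

## Appendix G: Proof of Theorem 2

Write $\mathcal T=\{t\in\mathbb R^d:\|t\|_\infty\le2\sqrt{mn}\}$. For the analysis, extend each annotator's stored answers to infinite sequences, so that $S_t$ is always defined. Each recorded vector $\mathbf Z_l$ has mean $\phi$. Lemma 4 therefore gives, for complex $t$,

$$\mathbb E_\phi S_t=e^{\langle t,\phi\rangle},\qquad\mathbb E_\phi\big|e^{-\langle t,\phi\rangle}\bar S_t\big|^2\le e^{C\|t\|_\infty^2/\tau}.\tag{4}$$

**Step 1: The truncation bias.** Let $p_i=\sigma(\phi_i)$, and let $f_t(p)=\mathbb E_\phi[S_t-\bar S_t]$. Put $I=[\sigma(-B),\sigma(B)]$, $\varrho=\sigma(-B)/2$ and $\vartheta=1-\varrho$. Let $\Omega$ be as in Lemma 5.

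A probe with index $i$ and run length $R$ has probability $p_i^R(1-p_i)/d$ or $(1-p_i)^Rp_i/d$, according to its sign. On $\Omega^d$, both expressions have modulus at most $\vartheta^{R+1}/d$. Every history contributing to $f_t$ has total cost above $m/d$. Summing over these histories gives

$$|f_t(p)|\le\vartheta^{m/(2d)}\sum_{J\ge0}\frac{\tau^J}{J!}\Bigg(\sum_{R\ge1}2\vartheta^{(R+1)/2}\Big(1+\frac{d\|t\|_\infty H_R}{\tau}\Big)\Bigg)^J\le\vartheta^{m/(2d)}e^{C(\tau+\|t\|_\infty)}.$$

The series also converges uniformly on a slightly larger set, so $f_t$ is analytic near $\Omega^d$.

Fix $c_1$ so small that this bound is at most $e^{C\|t\|_\infty-cm}$. Every population $\nu$ has $|h_\nu(t)|\le dB\|t\|_\infty$. Using $C\sqrt{mn}\le cm/2+C'n$, we conclude that

$$\sup_{\Omega^d}|f_t|\le C^ne^{-cm}\,e^{h_\nu(t)}\qquad\text{for all }t\in\mathcal T\text{ and }\nu\in\mathcal M(k,\eta).\tag{5}$$

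**Step 2: The sampling error.** For each group $u$, let $G_u(t)$ be the average of

$$\mathbb 1\{\text{the annotator is in group }u\}\;e^{-\langle t,\phi_u\rangle}\bar S_t$$

over the first half of the annotators, minus its mean. This function is entire in $t$. On the torus $|t_1|=\dots=|t_d|=4\sqrt{mn}$, inequality (4) gives $\mathbb E|G_u(t)|\le C^n\sqrt{\mu(\{\phi_u\})/N}$.

By Cauchy's formula, $\sup_{\mathcal T}|G_u|$ is at most $2^d$ times the average of $|G_u|$ over this torus. Since $\langle t,\phi_u\rangle\le h_\mu(t)$, the first term of $D(\mu)$ is at most $\sum_u\sup_{\mathcal T}|G_u|$. Its expectation is therefore at most $C^n\sqrt{k/N}$.

In the saturated case, $\hat P$ is an empirical law on $(2d)^{2k-1}$ points and $n=k$. So $\mathbb E\|\hat P-P_\mu\|_1\le C^n/\sqrt N$.

By Markov's inequality, with probability at least $3/4$,

$$D(\hat\mu)\le D(\mu)\le\delta:=C^n\sqrt{k/N}.$$

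We work on this event from now on.

**Step 3: Comparing Laplace transforms.** Let $h=\max\{h_\mu,h_{\hat\mu}\}$. For $t\in\mathcal T$,

$$\Big|\int e^{\langle t,\phi\rangle-h(t)}d(\mu-\hat\mu)\Big|\le2\delta+e^{-h(t)}\Big|\int f_t\,d(\mu-\hat\mu)\Big|.\tag{6}$$

By (5), the right side is always at most $C^n(\sqrt{k/N}+e^{-cm})$.

In the saturated case we can remove the term $e^{-cm}$. The two supports contain at most $2k$ points in total. By Lemma 5 and (5), $f_t$ agrees on them with a polynomial in $p$ of degree at most $2k-1$ and coefficient norm at most $C^ke^{h(t)}$.

For a monomial $p^\alpha$ of degree $|\alpha|\le2k-1$, the quantity $d^{-|\alpha|}\int p^\alpha d\nu$ is the $P_\nu$-probability of a prescribed initial sequence of queries and wins. Hence $|\int p^\alpha d(\mu-\hat\mu)|\le2d^{2k-1}\delta$. The right side of (6) is thus at most $C^kN^{-1/2}$ in the saturated case.

**Step 4: The worst-off utility.** Fix $a\in[-1,1]^d$. Let $A$ and $\hat A$ be the minima of $\langle\phi,a\rangle$ over the supports of $\mu$ and $\hat\mu$. Put $\lambda=\sqrt{m/n}$, and push both measures forward by

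$$v=\exp\big(-\lambda(\langle\phi,a\rangle-\min\{A,\hat A\})\big)\in(0,1].$$

One image has mass at least $\eta$ at $1$. The other is supported on $[0,e^{-g}]$, where $g=\lambda|A-\hat A|$. For $j\le2n$, the point $t=-j\lambda a$ lies in $\mathcal T$, and $v^j=e^{\langle t,\phi\rangle-h(t)}$. So Step 3 bounds the quantity $\delta_{2n}$ of Lemma 2.

*Saturated case.* Here $K=n=k$. Since $N\eta^2\ge\sqrt N$, the quantity $s$ of Lemma 2(b) satisfies

$$s\le C(N\eta^2)^{-1/(4k-2)}\le Ce^{-C_1/8}.$$

Fix $C_1\ge1$ so that this is at most $10^{-3}$. Lemma 2(b) gives $|A-\hat A|=g/\lambda\le C\Phi$.

*Unsaturated case.* Here $K\asymp\min\{m,\log N\}$, and the last factor of $\Phi$ is at least $e^{-C_1}$. Also $\sqrt{k/N}/\eta\le N^{-1/8}$, so

$$36^n\delta_{2n}/\eta\le C^n\big(N^{-1/8}+e^{L-cm}\big).$$

Suppose first that $m\ge C_2L$, where $C_2$ is large. For small $c_2$, the right side is at most $C(N^{-1/16}+e^{-cm/4})$. This is at most $1/2$ once $C_2$ and $N$ are large. Since $K\ge cL$, Lemma 2(a) gives

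$$|A-\hat A|\le\frac{L^2}{4\sqrt m\,n^{3/2}}\le C\Phi.$$

If instead $m<C_2L$, then $\log N\ge4L$ implies $K\asymp m$ and $\Phi\ge c$. The trivial bound $|A-\hat A|\le2B$ then suffices.

These bounds hold for all $a$ simultaneously. Therefore $|F_\mu(\pi)-F_{\hat\mu}(\pi)|\le C\Phi$ for every $\pi$, and any maximizer of $F_{\hat\mu}$ has gap at most $2C\Phi$. ∎

## Appendix H: Proof of Theorem 3

We show that the gap is at most $5\varepsilon$, which implies the theorem. The policy $\pi_{\rm ref}$ has gap at most $B$, so we may assume $\varepsilon\le B$. Taking $c_4\le1/2$ ensures $n\le\min\{m,1/\eta\}$, and hence $\varepsilon\ge m^{-2}$.

**Step 1: The moment estimates.** Consider a call $\mathrm{Reweight}(\pi)$ and condition on the past. Let $v=e^{-\lambda\langle\phi,a(\pi)\rangle}$, and let $v_*$ be its maximum over the groups. With the convention $\phi_0=1$, put $M_{j,i}=\mathbb E_\mu[v^j\phi_i]$.

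By Lemma 4, an untruncated record has mean $M_{j,i}$. Its second moment is at most

$$Cv_*^{2j}e^{Cj^2\lambda^2/\tau}\le C^nv_*^{2j}.$$

The total cost $X$ of a record satisfies $\mathbb Ee^{cX}\le Ce^{C\tau}$. For small $c_3$, this gives $\Pr(X>m)\le Ce^{-cm}$. By Cauchy–Schwarz, truncation changes the mean by at most $C^ne^{-cm}v_*^j$.

The total number of batches is $Q\le Cdm^5/\beta$, and each contains at least $N/(2Q)$ annotators. Apply Chebyshev's inequality and a union bound. With probability at least $1-2Q^2N^{-1/2}\ge3/4$, every batch satisfies

$$|\hat M_{j,i}-M_{j,i}|\le\delta v_*^j,\qquad\delta=C^n\big(e^{-cm}+N^{-1/4}\big).$$

We work on this event. For small $c_4$, the hypotheses on $m$ and $N$ give

$$\xi:=\frac{36^n\delta}\eta\le\frac{C\,(e^{-cm/2}+N^{-1/8})}{\eta}\le\frac1{4Bdm^2}.$$

**Step 2: The reweighted reward.** Let $W(b)=\mathbb E_\mu w_b(v)$ and $G_i(b)=\mathbb E_\mu[w_b(v)\phi_i]$. Let $\hat W$ and $\hat G_i$ be their estimates from the $\hat M_{j,i}$. Put $x=v_*/b$. By Lemma 3, each estimation error is at most

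$$\delta\,x\,T_n(2x+1)^2\le\xi\max\{1,W(b)\}.\tag{7}$$

Indeed, for $x\le1$ we have $xT_n(2x+1)^2\le36^n$. For $x\ge1$, it is at most $36^nw_b(v_*)\le36^nW(b)/\eta$.

The function $\hat W$ is continuous and tends to $0$ as $b\to\infty$. By (7), it tends to $\infty$ as $b\to0$. So the equation $\hat W(b)=2n^2$ has a solution. By (7) again, every solution has $n^2\le W(b)\le4n^2$.

The vector $\bar g=G(b)/W(b)$ lies in the convex hull $\mathcal C$ of the group parameters. Inequality (7) gives $|\hat g_i-\bar g_i|\le2(1+B)\xi$. Therefore

$$\|\hat g-\bar g\|\le4Bd\,\xi\le\varepsilon.\tag{8}$$

Next we show that $\bar g$ represents the worst-off group. If $x\ge1$, Lemma 3 gives $\frac\eta4e^{4n\sqrt{\log x}}\le W(b)\le4n^2$. Since $n\le1/\eta$ and $\eta\le1/8$, we obtain $\log x\le1.2\,L^2/n^2$. This bound is trivial for $x<1$.

Moreover, $w_b(v)\log(b/v)\le1$ for all $v>0$. The expression is nonpositive for $v\ge b$, and $w_b(v)\le v/b$ for $v\le b$. Hence

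$$\langle\bar g,a(\pi)\rangle-\min_u\langle\phi_u,a(\pi)\rangle=\frac{\mathbb E_\mu[w_b(v)\log(v_*/v)]}{\lambda W(b)}\le\frac{\log x+n^{-2}}{\lambda}\le2\varepsilon.$$

Together with (8), this yields

$$\langle\hat g,a(\pi)\rangle\le\min_u\langle\phi_u,a(\pi)\rangle+3\varepsilon.\tag{9}$$

**Step 3: The outer loop.** Define

$$f(g)=\max_\pi\big\{\langle g,a(\pi)\rangle-\beta\,\mathbb E_{\mathbf x}\mathrm{KL}(\pi\|\pi_{\rm ref})\big\}=\mathbb E_{\mathbf x}\big[\beta\log\mathbb E_{\pi_{\rm ref}}e^{r_g/\beta}-\mathbb E_{\pi_{\rm ref}}r_g\big].$$

The maximum is attained at $\pi_g$. The function $f$ is nonnegative and $1$-Lipschitz in $\|\cdot\|$, and $f(0)=0$. Hoeffding's lemma under $\pi_g$ gives, for all $g'$,

$$f(g+g')\le f(g)+\langle g',a(\pi_g)\rangle+\frac{\|g'\|^2}{8\beta}.$$

By (8), every subroutine output lies within $\varepsilon$ of $\mathcal C$. The same holds for every iterate, because iterates are convex combinations of outputs. All these vectors therefore have norm at most $2B$.

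With step size $s=\beta\varepsilon/(4B^2)$, each update decreases $f$ by at least

$$s\varepsilon-\frac{2B^2s^2}\beta=\frac{\beta\varepsilon^2}{8B^2}.$$

Initially $f\le2B$. So the loop stops after at most $16B^3/(\beta\varepsilon^2)\le Cm^4/\beta$ updates, within its allotted number of calls.

Every $g'\in\mathcal C$ satisfies $\max_\pi F_\mu(\pi)\le f(g')$. The final iterate $g$ is within $\varepsilon$ of $\mathcal C$, so $\max_\pi F_\mu(\pi)\le f(g)+\varepsilon$. On the other hand, (9) and the stopping rule give

$$F_\mu(\pi_g)=f(g)-\langle g,a(\pi_g)\rangle+\min_u\langle\phi_u,a(\pi_g)\rangle\ge f(g)-\langle g-\hat g,a(\pi_g)\rangle-3\varepsilon\ge f(g)-4\varepsilon.$$

Therefore $\mathrm{Gap}_\mu(\pi_g)\le5\varepsilon$. ∎
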